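\documentclass[a4paper,12pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[thm]{Example}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\fa}{\mathfrak{a}}
\DeclareMathOperator{\rint}{rint}
\DeclareMathOperator{\ord}{ord}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}

\title[Newton diagrams and lengths of sums of squares]{Notes on Newton diagrams and Ackermannian lengths of sums of squares of power series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how many squares are needed when a real polynomial is a sum of squares of power series. For quartics in $n$ variables with coefficients of unrestricted size, the maximum is finite but has no primitive recursive bound in $n$. The same holds in degree $14$ under Sekiguchi's Newton diagram conditions with the regularity condition omitted. With regularity, $(d+1)^n$ squares suffice in degree $d$.
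\end{abstract}

\maketitle

\section{Introduction}

Let $\R[[x]]$ be the ring of real power series in $x=(x_1,\ldots,x_n)$. The \textit{length} $\ell(f)$ is the least number of squares in $\R[[x]]$ whose sum is $f$, and $\ell(f)=\infty$ if $f\notin\sum\R[[x]]^2$. We put
\[
 p(n,d)=\sup\{\ell(f)\mid f\in\R[x_1,\ldots,x_n],\ \deg f\leq d,\ \ell(f)<\infty\}.
\]

Membership in $\sum\R[[x]]^2$ is the local part of the search for certificates in polynomial optimization, and it is often deduced from optimality conditions; see \cite{N}. Starting from a condition of Vasil'ev \cite{V}, Sekiguchi \cite[Theorem 4.12]{Sek} deduced it from four hypotheses, recalled below as (N1)--(N4). The first three concern the terms on the Newton diagram. The fourth is a regularity condition on the exponents above the diagram, which lets one absorb these terms by completing squares. We ask how large the representations must become if the theorem is extended to all sums of squares satisfying (N1)--(N3).

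For $n\geq3$, lengths in $\R[[x]]$ are unbounded when the degree is unrestricted \cite{CDLR}; see \cite{FRS} for more general rings. The lower bounds for $p(n,d)$ which we know from the literature come from forms \cite{CDLR,CLR,S2}. A form has the same length in $\R[[x]]$ as in $\R[x]$. Such bounds are therefore at most polynomial in $d$ for fixed $n$, and for quartics they have order $n^2$ \cite{CLR}. In the fraction field of $\R[[x]]$, every sum of squares is a sum of $2^{n-1}$ squares \cite{B}.

We show that $p(n,d)$ is far larger. Define the Ackermann hierarchy by
\[
 A_1(d)=2d,\qquad A_{k+1}(d)=A_k^{(d)}(1),
\]
where the superscript denotes iteration. Thus $A_2(d)=2^d$, $A_3(d)$ is a tower of $d$ twos, and $A_k(k)$ eventually exceeds every primitive recursive function of $k$. For an absolute constant $C$, we prove in Section 3 that
\[
 p(Ck,4)>A_k(k),\qquad p(Ck,2d+6)>A_k(d)\qquad(k,d\geq3).
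\]
In Section 4 we prove that $p(n,d)$ is finite and that, for each $n$,
\[
 p(n,d)\leq A_{2n+C}(d)\qquad\text{for all large }d.
\]
Hence the position of $p(n,\cdot)$ in the hierarchy grows linearly with $n$.

The first lower bound persists in degree $14$ under (N1)--(N3), even when the part on the Newton diagram is the fixed polynomial $x^6+y^8+z^{14}$. Under (N1)--(N4), the length is at most $(d+1)^n$. Removing regularity thus raises the necessary number of squares from at most exponential to Ackermannian.

Our examples have integer coefficients, but they involve one very large integer parameter, and we make no claim for small coefficients. Their zeros are not isolated. This cannot be avoided, because at an isolated zero the length has an elementary recursive bound (Proposition \ref{prop:isolated}).

\section{Preliminaries}

We write $\m$ for the maximal ideal of $\R[[x]]$, $\Z_+$ for the nonnegative integers and $|\alpha|=\sum_i\alpha_i$. The \textit{Newton polyhedron} of $f=\sum f_\alpha x^\alpha$ is the convex hull of the sets $\alpha+\R_+^n$ with $f_\alpha\neq0$. Its compact faces form the \textit{Newton diagram} $\Gamma$. For $\gamma\subset\R_+^n$, let $f_\gamma$ be the sum of the terms of $f$ with exponents in $\gamma$, and let $\R[x]_\gamma$ be the span of the monomials with exponents in $\gamma$. An exponent is \textit{even} if it lies in $(2\Z)^n$. For bounded $\gamma$, let $p_\gamma$ be the sum of $x^\alpha$ over the even $\alpha\in\gamma$.

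For $f\in\R[x]$ with $f(0)=0$, the hypotheses of \cite[Theorem 4.12]{Sek} read as follows. Here $\rint$ denotes relative interior, and (N4) is written in the form given by \cite[Proposition 4.9]{Sek}.
\begin{enumerate}
\item[(N1)] The vertices of $\Gamma$ are even.
\item[(N2)] The coefficients of $f$ at the vertices are positive.
\item[(N3)] $f_\Gamma\in\rint\sum\R[x]^2_{\frac12\Gamma}$.
\item[(N4)] Let $\gamma$ be a maximal face of $\Gamma$, and let $\alpha\in(\gamma+\R_+^n)\setminus\gamma$ be an exponent of $f$ which is not even or has $f_\alpha<0$. Then
$\alpha=\sum_{j=1}^N2^{-j}\beta^j+2^{-N}\beta^{N+1}$ for some $N\geq1$, where each $\beta^j$ is even and is coordinatewise at least some even exponent of $f_\gamma$.
\end{enumerate}

We use two standard facts throughout.
\begin{enumerate}
\item[(F1)] A series with positive constant term is a square. More generally, let $g\in\R[[x]]^r$ and let $M$ be a symmetric matrix over $\R[[x]]$ with $M(0)$ positive definite. Completing squares gives $\ell(g^TMg)\leq r$.
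\item[(F2)] The lexicographically first nonzero coefficient of a sum of squares is positive. Hence, for any nonnegative integer weights on the variables, the order of $\sum g_i^2$ is twice the least order $j$ of the $g_i$. Its lowest part is the sum of the squares of their parts of weight $j$.
\end{enumerate}

\section{Lower bound}

\begin{thm}\label{thm:lower}
There is a constant $C$ such that for all $k,d\geq3$ the following polynomials exist, each with integer coefficients and at most $Ck$ variables:
\begin{enumerate}
\item a polynomial $F$ of degree at most $2d+6$ with $A_k(d)<\ell(F)<\infty$;
\item a quartic $G$ with $A_k(k)<\ell(G)<\infty$.
\end{enumerate}
\end{thm}

We first reduce the problem to systems of equations in vectors of power series. We then impose three groups of equations on a vector $g$. The first prevents $g$ from vanishing to order greater than an Ackermannian number $D$. The second forces order at least $D$ in two of the variables, so that the leading part of $g$ consists of binary forms of degree $D$. The third forces these forms to span a space of dimension $D+1$.

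\subsection{Systems of vector equations}

\begin{definition}
A \textit{system} consists of unknowns $u_1,\ldots,u_m$, partitioned into \textit{blocks}, and equations
\[
 \sum_{(a,b)\in\Pi}c_{j,ab}\,u_au_b=b_j\quad(1\leq j\leq J),\qquad c_{j,ab},\,b_j\in\Z[x],
\]
where $\Pi$ is the set of pairs $a\leq b$ belonging to a common block. A \textit{solution of size $r$} assigns to each unknown a vector in $\R[[x]]^r$, the products being read as dot products.
\end{definition}

Linear equations $L(u)=0$ within a block are allowed, since they are equivalent to $L(u)^2=0$. We pad vectors with zeros when necessary, and we say that a vector lies in an ideal if all its entries do.

Given a system $S$, take new variables $s$, $w$, $y_1,\ldots,y_m$, $\eta_0,\ldots,\eta_J$, $z_0$ and $z_\pi$ $(\pi\in\Pi)$. Put
\[
 q_{ab}=(2-\delta_{ab})y_ay_b+\eta_0\sum_{j=1}^Jc_{j,ab}\eta_j,\qquad
 q_0=-\eta_0\sum_{j=1}^Jb_j\eta_j,
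\]
where $\delta_{ab}$ is the Kronecker symbol. With $h_\pi=q_\pi-z_0z_\pi$, define
\[
 F_S=\sum_\pi h_\pi^2+s^2\Bigl(w^2q_0+z_0^2+\sum_\pi z_\pi^2\Bigr)+s^4.
\]

\begin{lemma}\label{lemma:system}
If $S$ has a solution, then $\ell(F_S)<\infty$. If $F_S$ is a sum of $r$ squares, then $S$ has a solution of size $r$.
\end{lemma}

\begin{proof}
Given a solution, let $X_{ab}=u_a\cdot u_b$. Then $\sigma=q_0+\sum_\pi X_\pi q_\pi$ is the sum over the blocks of $(\sum_a y_au_a)^2$, so it is a sum of squares. The first assertion follows from (F1) and the identity
\begin{multline*}
 F_S=\sum_\pi\bigl(h_\pi-\tfrac12s^2w^2X_\pi\bigr)^2
 +s^2\sum_\pi\bigl(z_\pi-\tfrac12w^2X_\pi z_0\bigr)^2\\
 +s^2w^2\sigma+(s^4+s^2z_0^2)\Bigl(1-\tfrac14w^4\sum_\pi X_\pi^2\Bigr).
\end{multline*}

Now let $F_S$ be a sum of $r$ squares. It is a quartic form in $(y,\eta,z,s)$ over $R=\R[[x,w]]$. By (F2),
\[
 F_S=\sum_{i=1}^r(Q_i+sL_i+s^2c_i)^2,
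\]
where $c_i\in R$, and $Q_i$ and $L_i$ are quadratic and linear forms in $(y,\eta,z)$ over $R$. Since $\sum Q_i^2=\sum h_\pi^2$, the substitution $z_0=1$, $z_\pi=q_\pi$ annihilates each $Q_i$. After this substitution, the terms of degree $2$ in $(y,\eta)$ come only from $Q_i|_{z=0}$ and from the monomials $z_0z_\pi$. Hence $Q_i|_{z=0}\in\sum_\pi Rq_\pi$.

Comparing the coefficients of $s^2$ at $z=0$, we obtain $X_\pi\in R$ with
\[
 \sum_iL_i(y,\eta,0)^2=w^2q_0+\sum_\pi X_\pi q_\pi.
\]
No $\eta_j^2$ occurs on the right, so the $L_i(y,\eta,0)$ do not involve $\eta$. Let $v_a\in R^r$ be the vector of their coefficients at $y_a$. Then $X_{ab}=v_a\cdot v_b$, and the coefficients of $\eta_0\eta_j$ give
\[
 \sum_{(a,b)\in\Pi}c_{j,ab}\,v_a\cdot v_b=w^2b_j\qquad(1\leq j\leq J).
\]
By Artin's theorem \cite{A1}, analytic equations with a formal solution have a convergent one. So we may take the $v_a$ convergent. For a small real $w_0\neq0$, the vectors $v_a(x,w_0)/w_0$ solve $S$.
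\end{proof}

The next lemma lowers the degree by the usual device of naming partial products.

\begin{lemma}\label{lemma:quartic}
Let $F\in\Z[x]\cap\m^2$ with $\ell(F)<\infty$, and let $e$ be the sum of the degrees of its monomials. There is a quartic $G$ with integer coefficients and at most $e+1$ additional variables such that $\ell(F)\leq\ell(G)<\infty$.
\end{lemma}

\begin{proof}
For each monomial $x_{i_1}\cdots x_{i_l}$ of $F$, put $v_1=x_{i_1}$ and take new variables $v_2,\ldots,v_{l-1}$. Form the differences $v_j-v_{j-1}x_{i_j}$ for $2\leq j<l$, and replace the monomial by $v_{l-1}x_{i_l}$. This turns $F$ into a quadratic form $Q$. If $h_1,h_2,\ldots$ are all the differences, telescoping gives $Q=F+\sum h_j\rho_j$ with polynomials $\rho_j$ vanishing at $0$. For a further variable $s$, the quartic
\begin{align*}
 G&=\sum h_j^2+s^2Q+s^4\\
 &=\sum\bigl(h_j+\tfrac12s^2\rho_j\bigr)^2+s^2F+s^4\Bigl(1-\tfrac14\sum\rho_j^2\Bigr)
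\end{align*}
is a sum of squares. Substituting the partial products for the $v_j$ sends $G$ to $s^2F+s^4$. Its lowest part in $s$ shows that $\ell(F)\leq\ell(G)$.
\end{proof}

\subsection{Bounding the order from above}

In the rest of the proof of Theorem \ref{thm:lower}, the variables are $t_1,\ldots,t_k$, $x=(x_0,x_1)$ and $y=(y_0,y_1)$. We put $t_{k+1}=x_0$ and $\fa=\langle x_0,x_1,y_0,y_1\rangle$.

We use the idea of Mayr and Meyer \cite{MM} that a small Petri net can reach finitely many configurations, some of Ackermannian size. The moves below adapt the coin game in Problem 5 of the 2010 International Mathematical Olympiad.

A \textit{configuration} is a pair $(q,v)$ with $q\in\{0,\ldots,k-1\}$ and $v\in\Z_+^{k+1}$. With $e_j$ the unit vectors, the \textit{transitions} are
\begin{gather*}
 (0,e_j)\to(0,2e_{j+1})\qquad(1\leq j\leq k),\\
 (0,e_j)\to(j,0),\quad(j,e_{j+2})\to(j,e_{j+1}),\quad(j,0)\to(0,0)\qquad(1\leq j<k).
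\end{gather*}
A transition $\tau\colon(q,a_\tau)\to(q',b_\tau)$ moves $(q,c+a_\tau)$ to $(q',c+b_\tau)$ for any $c\in\Z_+^{k+1}$.

\begin{example}
For $k=2$, one can pass through the following configurations with $q=0$:
\[
 (3,0,0),\ (2,2,0),\ (2,0,4),\ (1,4,0),\ (1,0,8),\ (0,8,0),\ (0,0,16).
\]
\end{example}

Take unknowns $g$, $u$ and one unknown $u_\tau$ for each transition. For each $q$ consider the equation
\begin{equation}\label{eq:net}
 \sum_{\tau\text{ from }q}t^{2a_\tau}u_\tau^2+\delta_{q0}\,g^2
 =\sum_{\tau\text{ to }q}t^{2b_\tau}u_\tau^2+\delta_{q0}\,(t_1^{2d}+u^2).
\end{equation}

\begin{lemma}\label{lemma:net}
There are an integer $D\geq A_k(d)$ and a real $\kappa>0$ such that:
\begin{enumerate}
\item no solution of \eqref{eq:net} has $g\in\fa^{D+1}$;
\item every vector $g$ having $\kappa x_0^D$ as an entry extends to a solution of \eqref{eq:net}.
\end{enumerate}
\end{lemma}

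\begin{proof}
Call $N$ \textit{attainable} if some solution, of any size, has $g\in\fa^N$.

\textit{Step 1: some $N\geq A_k(d)$ is attainable.}
We claim that $(0,me_j)$ can be moved to $(0,A_i(m)e_{j+1})$ whenever $m\geq1$ and $i+j\leq k+1$. This is clear for $i=1$. To pass from $i$ to $i+1$, first move to $(0,(m-1)e_j+2e_{j+1})$. For $m',b\geq1$, the induction hypothesis and the transitions through $q=j$ give
\[
 m'e_j+be_{j+1}\ \longrightarrow\ m'e_j+A_i(b)e_{j+2}\ \longrightarrow\ (m'-1)e_j+A_i(b)e_{j+1}.
\]
Since $A_i(1)=2$, doing this $m-1$ times proves the claim.

Thus some sequence of moves leads from $(0,de_1)$ to $(0,Ne_{k+1})$ with $N\geq A_k(d)$. Let $u_\tau$ have an entry $t^c$ for each move in this sequence which applies $\tau$ at $c+a_\tau$. Put $u=0$ and $g=(x_0^N)$. Both sides of \eqref{eq:net} then equal the sum of $t^{2v}$ over the configurations $(q,v)$ visited.

\textit{Step 2: the attainable numbers are bounded.}
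Let $\preceq_0$ be the lexicographic order on $\Z_+^{k+1}$. For $j\geq1$, let $\preceq_j$ be the lexicographic order with the coordinates $j+1$ and $j+2$ exchanged. A \textit{jump} from $(q,v)$ first replaces $v$ by some $v'$ with
\begin{equation}\label{eq:jump}
 v'\preceq_qv,\qquad|v'|<(|v|+1)^{k+1},
\end{equation}
and then makes one move. Define
\[
 \rho(0,v)=v,\qquad\rho(j,v)=(v_1,\ldots,v_j,\infty,v_{j+2},0,\ldots,0)\quad(j\geq1),
\]
with values in the lexicographically well-ordered set $(\Z_+\cup\{\infty\})^{k+1}$. The replacement does not increase $\rho$, and each of the four kinds of moves decreases it. So there is no infinite sequence of jumps. Each configuration admits finitely many jumps. By K\"onig's lemma, the set $T$ of configurations reachable by jumps from $(0,de_1)$ is finite.

Suppose that $N$ is attainable and $N\geq(|v|+1)^{k+1}$ for all $(q,v)\in T$. Take a solution with $g\in\fa^N$ and set $x_1=y_0=y_1=0$. Let $\sigma_q$ be the common value of the two sides of \eqref{eq:net}. Call $(q,v)$ \textit{active} if $\ord_\omega\sigma_q\leq2\,\omega\cdot v$ for all positive integer weight vectors $\omega$. This says that $2v$ lies in the Newton polyhedron of $\sigma_q$. By (F2) and the right side of \eqref{eq:net}, $(0,de_1)$ is active.

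Let $(q,v)\in T$ be active and put $M=|v|+1$. Give the coordinates the weights $M^k,\ldots,M,1$, in the order in which $\preceq_q$ reads them. Then $\omega\cdot v<M^{k+1}\leq N\leq\ord_\omega g$. By the left side of \eqref{eq:net}, there are a transition $\tau$ from $q$ to some $q'$ and an exponent $c$ of an entry of $u_\tau$ such that $v'=c+a_\tau$ satisfies $\omega\cdot v'\leq\omega\cdot v$.

This $v'$ satisfies \eqref{eq:jump}. Indeed $|v'|\leq\omega\cdot v'<M^{k+1}$. If $v'\succ_qv$ and the first differing coordinate had weight $M^i$, we would get $\omega\cdot(v'-v)\geq M^i-M^{i-1}|v|>0$. Moreover $(q',c+b_\tau)$ is active by (F2), since $t^{2b_\tau}u_\tau^2$ is a summand of $\sigma_{q'}$. Hence every active configuration in $T$ jumps to another one. This gives an infinite sequence of jumps, a contradiction.

\textit{Step 3.}
Let $D$ be the largest attainable number. Then (1) holds. Take a solution in which $g$ has a value $g_0\in\fa^D$ and set $x_1=y_0=y_1=0$, so that $g_0=x_0^Dg_1$. Choose $\kappa$ with $\kappa^2>g_1(0)^2$. For $g$ as in (2), the series $g^2-g_0^2$ is a sum of squares by (F1). We replace $g_0$ by $g$ and append the roots of these squares to $u$.
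\end{proof}

\subsection{Bounding the order from below}

The equation $g=x_0^Dg_1$ has too large a degree for our purpose. We instead encode $D$ in a coefficient, by a form of Zolotarev's problem on rational functions which are large on one interval and small on another. Consider the equations
\begin{equation}\label{eq:zol}
\begin{aligned}
 a^2-\lambda b^2&=v_1^2+(x_0^2-2x_1^2)v_2^2,\\
 b^2-\lambda a^2&=v_3^2+(x_1^2-2x_0^2)v_4^2,\\
 a^2+b^2&=g^2+g'^2+v_5^2
\end{aligned}
\end{equation}
in the unknowns $g,g',a,b,v_1,\ldots,v_5$. These may depend on all the variables.

\begin{lemma}\label{lemma:zol}
For each $D\geq2$ there is a positive integer $\lambda$ such that:
\begin{enumerate}
\item every solution of \eqref{eq:zol} has $g,g'\in\langle x_0,x_1\rangle^D$;
\item any two vectors $g,g'$ of real forms of degree $D$ in $x$ extend to a solution of \eqref{eq:zol}.
\end{enumerate}
\end{lemma}

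\begin{proof}
Let $E=\{x_0^2\geq2x_1^2\}$ and $E'=\{x_1^2\geq2x_0^2\}$ in $\R^2$. Let $\Lambda_j$ be the set of $\lambda>0$ for which there are nonnegative binary forms $\phi,\psi$ of degree $2j$, not both zero, with
\begin{equation}\label{eq:ratio}
 \phi\geq\lambda\psi\ \text{ on }E,\qquad\psi\geq\lambda\phi\ \text{ on }E'.
\end{equation}
Both forms are then nonzero, and $\Lambda_j$ is an interval containing $(0,1]$. The maximum norms on the unit vectors of $E$ and of $E'$ are equivalent on forms of degree $2j$. So for some $c>0$ depending only on $j$,
\[
 \|\phi\|_E\geq\lambda\|\psi\|_E\geq c\lambda\|\psi\|_{E'}\geq c\lambda^2\|\phi\|_{E'}\geq c^2\lambda^2\|\phi\|_E.
\]
Hence $\lambda_j=\sup\Lambda_j$ is finite. Passing to $(x_0^2\phi,x_1^2\psi)$ shows that $\lambda_{j+1}\geq2\lambda_j$. In particular $\lambda_{D-1}\geq2$, and we can choose an integer $\lambda$ with $\lambda_{D-1}<\lambda<\lambda_D$.

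To prove (1), it suffices by the last equation and (F2) to show that $a,b\in\langle x_0,x_1\rangle^D$. Assume that they are not both zero, and let $j$ be the least degree in $x$ which occurs in them. Among their terms of degree $j$, let $z^\mu$ be the lexicographically first monomial in the remaining variables $z$. Its coefficients in these terms are vectors $a_0(x),b_0(x)$ of real forms of degree $j$, not both zero.

For $\xi\in E$, the substitution $x=s\xi$ makes $a^2-\lambda b^2$ a sum of squares in $\R[[s,z]]$. Its coefficient at $s^{2j}z^{2\mu}$ is $a_0(\xi)^2-\lambda b_0(\xi)^2$, and all lexicographically earlier coefficients vanish. So this number is nonnegative. The same argument on $E'$ shows that $(a_0^2,b_0^2)$ satisfies \eqref{eq:ratio}. Thus $\lambda\in\Lambda_j$, and $j\geq D$.

To prove (2), take $\phi,\psi$ of degree $2D$ as in \eqref{eq:ratio}. If they had a common nontrivial real zero, we could divide both by the square of a linear form and get $\lambda\in\Lambda_{D-1}$. Hence $\phi+\psi$ is positive definite. After scaling, $\phi+\psi-g^2-g'^2$ is nonnegative. Nonnegative binary forms are sums of squares, which gives $a,b,v_5$ with $a^2=\phi$ and $b^2=\psi$.

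By the Markov--Luk\'acs theorem \cite[Theorem 1.21.1]{Sz}, a binary form of even degree which is nonnegative on $E$ equals $\sigma+(x_0^2-2x_1^2)\sigma'$ with sums of squares $\sigma,\sigma'$. This gives $v_1,v_2$, and symmetrically $v_3,v_4$.
\end{proof}

\subsection{From order to length}

Let $Ux=(x_0,x_0+x_1)$, so that $U^Ty=(y_0+y_1,y_1)$. With further unknowns $h,h',w_1,\ldots,w_6$, the third group of equations is
\begin{equation}\label{eq:inv}
\begin{aligned}
 g-h&=(x_0-y_0)w_1+(x_1-y_1)w_2,\\
 g'-h&=(x_0-y_0)w_3+(x_0+x_1-y_1)w_4,\\
 h'-g&=(y_0+y_1-x_0)w_5+(y_1-x_1)w_6,\\
 g'h&=gh'.
\end{aligned}
\end{equation}

\begin{lemma}\label{lemma:inv}
Suppose that a solution of \eqref{eq:inv} of size $r$ has $g,g'\in\langle x_0,x_1\rangle^D$, $h,h'\in\langle y_0,y_1\rangle^D$ and $g\notin\fa^{D+1}$. Then $r\geq D+1$.
\end{lemma}

\begin{proof}
Let $B=\R[[t_1,\ldots,t_k]]$. The parts of degree $D$ in $(x,y)$ of $g,g',h,h'$ are vectors $P(x),P'(x),H(y),H'(y)$ of binary forms over $B$, and $P\neq0$. Substitute $y=x$, $y=Ux$ and $x=U^Ty$ in the first three equations respectively. This gives
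\[
 H(y)=P(y),\qquad P'(x)=P(Ux),\qquad H'(y)=P(U^Ty).
\]
Put $K(x,y)=P(x)\cdot P(y)$. It is nonzero because $K(x,x)=P^2$. The part of degree $2D$ of the last equation, together with the symmetry of $K$, gives
\[
 K(Ux,y)=K(x,U^Ty),\qquad K(U^Tx,y)=K(x,Uy).
\]

Let $V$ be the span, over the fraction field of $B$, of the coefficients of $K$ as a polynomial in $y$. It is a nonzero space of forms of degree $D$ in $x$. It lies in the span of the entries of $P$, so $\dim V\leq r$. By the two identities, $V$ is stable under the substitutions $U$ and $U^T$. These operators are unipotent, so $V$ is stable under their logarithms $x_0\,\partial/\partial x_1$ and $x_1\,\partial/\partial x_0$. Applying the first repeatedly to a nonzero element gives $x_0^D\in V$. The second then gives every monomial of degree $D$. Hence $\dim V=D+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $D,\kappa$ from Lemma \ref{lemma:net} and then $\lambda$ from Lemma \ref{lemma:zol}. Let $S$ consist of \eqref{eq:net}, \eqref{eq:zol}, \eqref{eq:inv} and a second copy of \eqref{eq:zol}. The copy has $(y,h,h')$ in place of $(x,g,g')$ and its own auxiliary unknowns. By the first assertions of these two lemmas and by Lemma \ref{lemma:inv}, every solution of $S$ has size at least $D+1$.

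To obtain a solution, let
\[
 P(x)=\kappa\Bigl(\tbinom Di^{1/2}x_0^{D-i}x_1^i\Bigr)_{0\leq i\leq D},\qquad
 P(x)\cdot P(y)=\kappa^2(x_0y_0+x_1y_1)^D.
\]
Put $g=P(x)$, $g'=P(Ux)$, $h=P(y)$ and $h'=P(U^Ty)$. The last equation of \eqref{eq:inv} holds. In each of the other three, the left side vanishes where the two linear forms on the right do, so the $w_i$ exist. The second assertions of Lemmas \ref{lemma:net} and \ref{lemma:zol} supply the remaining unknowns. By Lemma \ref{lemma:system},
\[
 A_k(d)<D+1\leq\ell(F_S)<\infty.
\]

It remains to count. Let each of the $4k-3$ unknowns $u_\tau$ be a block by itself, and let the remaining $25$ unknowns form one block. There are $k+10$ equations. Each product of unknowns occurs in a bounded number of them, and its coefficients have degree at most $4$ and a bounded number of terms. The only nonzero $b_j$ is $t_1^{2d}$. Hence $F_S$ has $O(k)$ variables and $O(k)$ monomials. One monomial has degree $2d+6$, and the others have degree between $4$ and $12$. This proves (1). For (2), take $d=k$ and apply Lemma \ref{lemma:quartic}.
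\end{proof}

Degree $4$ cannot be lowered. Let $f\in\sum\R[[x]]^2$ be a polynomial of degree at most $3$ with $f(0)=0$. After a linear change of variables, its quadratic part is $x_1^2+\cdots+x_r^2$. Its restriction to $x_1=\cdots=x_r=0$ is a cubic form and a sum of squares, hence zero. So $f\in\langle x_1,\ldots,x_r\rangle^2$, and (F1) gives $\ell(f)\leq r$. Thus $p(n,3)=n$.

\subsection{A fixed Newton diagram}

\begin{thm}\label{thm:newton}
For any $G\in\R[t_1,\ldots,t_m]$, the polynomial
\[
 f=x^6+y^8+z^{14}+x^2y^2z^6\,G(t)
\]
in $m+3$ variables satisfies \textup{(N1)--(N3)}, with $f_\Gamma=x^6+y^8+z^{14}$. Moreover
\[
 \ell(G)\leq\ell(f)\leq\ell(G)+3.
\]
In particular, for each $k\geq3$ there is such an $f$ of degree $14$, in at most $Ck+3$ variables, with $A_k(k)<\ell(f)<\infty$.
\end{thm}

\begin{proof}
We use the coefficient argument familiar from the Motzkin form; see \cite{Re}. Give $x,y,z$ the weights $28,21,12$, and give $t$ the weight $0$. The first three terms have weight $168$ and the others have weight $170$. So $\Gamma$ is the triangle spanned by the first three exponents.

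Reducing $28a+21b+12c$ modulo $3$, $4$ and $7$ shows that the only monomials in $x,y,z$ of weight $84$ are $x^3,y^4,z^7$. Likewise, the only one of weight $85$ is $xyz^3$. Hence $\sum\R[x,y,z,t]^2_{\frac12\Gamma}$ is the cone of positive semidefinite quadratic forms in $x^3,y^4,z^7$, and (N1)--(N3) hold.

Let $f=\sum_{i=1}^rg_i^2$. By (F2), all terms of the $g_i$ have weight at least $84$. None of $x^3,y^4,z^7$ divides $x^2y^2z^6$, so this monomial arises only as the square of $xyz^3$. Thus $G=\sum_{i=1}^rc_i(t)^2$, where $c_i$ is the coefficient of $xyz^3$ in $g_i$. The other inequality is clear.
\end{proof}

\section{Upper bound}

\subsection{Regular Newton polyhedra}

We first show that (N4) excludes the behavior in Theorem \ref{thm:newton}. The proof follows the completion of squares in \cite{Sek}, with the exponents truncated.

\begin{thm}\label{thm:regular}
If $f\in\R[x_1,\ldots,x_n]$ has degree $d$, vanishes at $0$ and satisfies \textup{(N1)--(N4)}, then $\ell(f)\leq(d+1)^n$.
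\end{thm}

\begin{proof}
Call a series \textit{good} if it equals $g^TMg$ as in (F1), where the entries of $g$ are distinct monomials with exponents in $\{0,\ldots,d\}^n$. Sums of good series are good, and it suffices to show that $f$ is good.

Suppose that $x^\mu,x^\nu$ are entries of $g$, possibly equal. If $\alpha\geq\mu+\nu$, then adding a small real multiple of $x^\alpha$ preserves goodness, with the same $g$. Consequently, if $\theta\in\{0,\ldots,d\}^n$ and $2\theta\geq\mu+\nu$, we can adjoin $x^\theta$ to $g$ without changing the series: we subtract and add $\epsilon x^{2\theta}$.

Let $\gamma,\alpha,\beta^j$ be as in (N4). Put $\alpha^0=\alpha$ and $\alpha^j=2\alpha^{j-1}-\beta^j$. Then $\alpha^1,\ldots,\alpha^N$ are even and nonnegative, and $\alpha^N=\beta^{N+1}$. For $j\geq1$ define, coordinatewise,
\[
 \mu^j=\min(\alpha^j/2,d),\qquad\nu^j=\min(\beta^j/2,d).
\]
Since truncation is concave, we have
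\[
 \mu^N=\nu^{N+1},\qquad2\mu^j\geq\mu^{j+1}+\nu^{j+1}\quad(1\leq j<N),\qquad\alpha\geq\mu^1+\nu^1.
\]

Start from the good series $p_\gamma$ with its diagonal representation. Each $\nu^j$ is at least some lattice point of $\frac12\gamma$, so we can adjoin all the $x^{\nu^j}$. We can then adjoin $x^{\mu^{N-1}},\ldots,x^{\mu^1}$ in turn. Hence $p_\gamma+cx^\alpha$ is good for small $|c|$. Rescaling the variables according to a positive weight vector which exposes $\gamma$, and using $\alpha\notin\gamma$, we see that it is good for every real $c$.

Every exponent of $f$ lies in $\gamma+\R_+^n$ for some maximal face $\gamma$. So each term of $f-f_\Gamma$ is either good by itself, or becomes good on adding $\epsilon p_\gamma$ for a suitable $\gamma$ and any $\epsilon>0$. Let $\epsilon q$ be the sum of the added polynomials. By (N3), $f_\Gamma-\epsilon q-\epsilon p_\Gamma\in\sum\R[x]^2_{\frac12\Gamma}$ for small $\epsilon$. Therefore $f_\Gamma-\epsilon q$ is good, and so is $f$.
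\end{proof}

\subsection{Isolated minima}

The next bound applies in particular to sums of squares which satisfy Vasil'ev's condition for an isolated minimum. The idea of working modulo $f^2$ is taken from Scheiderer \cite{S1}.

\begin{prop}\label{prop:isolated}
There is an elementary recursive function $N=N(n,d)$ with the following property. If a polynomial $f\in\sum\R[[x]]^2$ of degree at most $d$ has an isolated real zero at $0$, then $\ell(f)\leq4\binom{n+N}n$.
\end{prop}

\begin{proof}
Let $Q=\sum x_i^2$. For small $\epsilon>0$, the conditions $Q\neq0$, $\epsilon-Q\geq0$, $f^2=0$ have no real solution. The effective Positivstellensatz \cite[Theorem 1.4.2]{LPR} gives a polynomial identity
\[
 Q^{2j}+\sigma_0+(\epsilon-Q)\sigma_1=qf^2,\qquad\sigma_0,\sigma_1\in\textstyle\sum\R[x]^2,
\]
whose terms have degree at most an elementary function $N(n,d)$. Truncating a representation of $f$, write $f=\sigma+\rho$. Here $\sigma$ is a sum of squares of polynomials of degree at most $N$, and $\rho\in\m^{N+1}$. Then
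\[
 (1+qf)f=\sigma+(Q^{2j}+\rho)+\sigma_0+(\epsilon-Q)\sigma_1.
\]
Each of the four summands has length at most $\binom{n+N}n$. For the second, apply (F1) to the vector of monomials of degree $2j$. For the others, diagonalize Gram matrices. Finally, $1+qf$ is the square of a unit.
\end{proof}

\subsection{General case}

\begin{thm}\label{thm:upper}
The number $p(n,d)$ is finite for all $n,d$. There is a constant $C$ such that, for each $n$, we have $p(n,d)\leq A_{2n+C}(d)$ for all sufficiently large $d$.
\end{thm}

We say that a function on the positive integers has \textit{level} $j$ if it is bounded by a fixed iterate of $A_j$. Every primitive recursive function has some level. For $j\geq2$, level $j$ is preserved by sums, products and composition. If $\phi$ has level $j$ and $c$ is fixed, then $s\mapsto\phi^{(s+c)}(s)$ has level $j+1$, and $\phi(s)\leq A_{j+1}(s)$ for large $s$.

We need Artin's strong approximation theorem \cite[Theorem 6.1]{A2} with a bound. The proof below is Artin's, and we only keep track of the sizes.

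\begin{lemma}\label{lemma:artin}
There is a constant $c\geq2$ such that for each $n$ some function $\beta_n$ of level $n+c$ has the following property. Let $I\subset\R[x,y_1,\ldots,y_m]$ be an ideal generated in degree at most $s$, with $m\leq s$. If $\bar y\in\R[[x]]^m$ is a zero of $I$ modulo $\m^{\beta_n(s)}$, then $I$ has a zero in $\R[[x]]^m$ congruent to $\bar y$ modulo $\m^s$.
\end{lemma}

\begin{proof}
The classical bounds for minimal primes, the exponent of the radical, elimination ideals and ideal quotients are primitive recursive in the degree and the number of variables \cite{Sei}. With the Jacobian criterion, they give an increasing function $E(s)\geq s$, of a level $c$ independent of $n$, with the following properties. A proper ideal $I$ as above contains a product of at most $E(s)$ of its minimal primes, repetitions being allowed. Each such prime $P$ is generated in degree at most $E(s)$, and one of the following holds:
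\begin{enumerate}
\item[(a)] $P$ contains a nonzero element of $\R[x]$ of degree less than $E(s)$.
\item[(b)] There are $f_1,\ldots,f_h\in P$, an $h\times h$ minor $\delta\notin P$ of $\partial f/\partial y$, and $a\notin P$ with $aP\subset\langle f_1,\ldots,f_h\rangle$. The $f_i$ and $a\delta$ have degree at most $E(s)$.
\end{enumerate}

We use induction on $n$, with $\beta_0=1$. For fixed $n\geq1$, we construct functions $\gamma_i(s)\geq s$ which work for ideals of dimension less than $i$. For the unit ideal take $\gamma_0(s)=s$. Let $\dim I\leq i$ and put
\[
 b=\gamma_i(E(s)),\qquad N=\beta_{n-1}(\pi(b)),
\]
where $\pi$ is a sufficiently large fixed polynomial. Let $\bar y$ be a zero of $I$ modulo $\m^{3b^2N}$. Then it is a zero of some minimal prime $P$ modulo $\m^{3bN}$, so (b) holds. If $(a\delta)(\bar y)\in\m^b$, we apply the property of $\gamma_i$ to $P+\langle a\delta\rangle$ and are done.

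Otherwise $a(\bar y)\notin\m^b$, and $\delta(\bar y)^2$ has order $e<2b$. We claim that there is $y\equiv\bar y\pmod{\m^{3b}}$ with $f_j(y)\in\delta(y)^2\m^b$ for all $j$. If $e=0$, take $y=\bar y$. If $e>0$, let $x'=(x_1,\ldots,x_{n-1})$. After a linear change of $x$, the series $\delta(\bar y)^2$ is a unit times a Weierstrass polynomial $\bar W$ of degree $e$ in $x_n$. Divide to obtain $\bar y=\bar z+\bar W\bar q$, where $\bar z$ has degree less than $e$ in $x_n$.

Regard the coefficients of a monic $W$ of degree $e$ and of a vector $z$ of degree less than $e$ as unknowns. The condition that $W$ divides $\delta(z)^2$ and all $f_j(z)$ is a polynomial system over $\R[x']$. Its degree and its number of unknowns are at most $\pi(b)$. Since $\m^{eN}\subset\langle x'\rangle^N+\langle\bar W\rangle$, the pair $(\bar W,\bar z)$ solves it modulo $\langle x'\rangle^N$. By induction there is an exact solution $(W,z)$ congruent to this pair modulo $\langle x'\rangle^{3b}$.

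Put $y=z+W\bar q$. Both $W$ and its multiple $\delta(y)^2$ have order $e$, so they differ by a unit. Each $f_j(y)$ is a multiple of $W$ and lies in $\m^{3b}$. This proves the claim.

By Tougeron's implicit function theorem (see \cite{R}), the inclusions $f_j(y)\in\delta(y)^2\m^b$ give a common zero $\tilde y\equiv y\pmod{\m^b}$ of the $f_j$. Since $a(\tilde y)\neq0$, it is a zero of $P$, and hence of $I$.

So we may take $\gamma_{i+1}=\Phi\circ\gamma_i\circ E$, where $\Phi(b)=3b^2\beta_{n-1}(\pi(b))$ has level $n-1+c$. Then $\gamma_i=\Phi^{(i)}\circ E^{(i)}$, and $\beta_n(s)=\gamma_{n+s+1}(s)$ has level $n+c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We may assume $d\geq2$. Let $\deg f\leq d$ and $f=\sum_{i=1}^lg_i^2$ with $l=\ell(f)$. Put $J=\langle g_1,\ldots,g_l\rangle$. Fix $0\leq r<l$ and let $N=\beta_n(d+r)$.

We claim that $J$ cannot be generated by $r$ elements modulo $\m^N$. Otherwise, by Nakayama's lemma, it is so generated by $r$ of the $g_i$. Collect these in a vector $g$. The others are congruent to the entries of $Lg$ for some matrix $L$, and
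\[
 f\equiv g^T(1+L^TL)g\pmod{\m^N}.
\]
By (F1), the equation $f=y_1^2+\cdots+y_r^2$ is solvable modulo $\m^N$. Lemma \ref{lemma:artin} gives $\ell(f)\leq r$, a contradiction.

Now take a minimal standard basis of $J$ for a local degree order. Its leading exponents $\alpha^0,\alpha^1,\ldots$, listed by increasing degree, are pairwise incomparable in $\Z_+^n$. The basis generates $J$, and its elements with $|\alpha^i|\geq N$ lie in $\m^N$. By the claim, it has at least $l$ elements, and
\[
 |\alpha^r|<\beta_n(d+r)\qquad(0\leq r<l).
\]
We apply the quantitative form of Dickson's lemma \cite[Section 5]{FFSS}. If $\phi$ has level $j\geq2$, it bounds the number of terms of any sequence of pairwise incomparable $\alpha^r\in\Z_+^n$ with $|\alpha^r|<\phi(d+r)$ by a function of $d$ of level $j+n$. Thus $p(n,\cdot)$ is finite and has level $2n+c$, which proves the theorem.
\end{proof}

\end{document}
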